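# A Short Proof of the Regret Bound for Linear Bandits with Offline Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit regret minimization in stochastic linear bandits when the learner starts with offline data. Vijayan, Suggala, Shanmugam and Pal bound the regret of their Offline-Online Phased Elimination (OOPE) algorithm by $16\sqrt{6d_{\rm eff}T\log(4l_{\max}^2|\mathcal A|T)}+4d(d+1)$. Here $\mathcal A\subset\mathbb R^d$ is the arm set, $T$ is the horizon, $l_{\max}$ bounds the number of phases, and $d_{\rm eff}\le d$ is an effective dimension determined by the offline data. We give a proof of about one page, for the same algorithm, with $32$ in place of $16\sqrt6$ and with a weaker condition on the offline counts. The main observation is that the information matrix of every phase lies between the scaled offline Gram matrix $W$ and $W+\max_a\|a\|^2I$. These two inequalities yield the two terms that define $d_{\rm eff}$. The argument also avoids a step of the original proof that fails for singular online designs.

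## 1 Introduction

Phased elimination with optimal design is a standard method for linear bandits (Lattimore and Szepesvári, 2020, Chapter 22). Its analysis is short because of the theorem of Kiefer and Wolfowitz (1960): under a D-optimal design, the largest prediction variance equals the dimension $d$.

Offline observations should reduce the exploration that the learner has to pay for. The main theorem of Vijayan et al. (2026, Theorem 4.5) makes this precise by replacing $d$ with an effective dimension $d_{\rm eff}$ in the leading term of the regret. Its proof occupies four sections of their appendix and is much heavier than the online analysis. This raises a question:

> *Can OOPE be analyzed about as easily as phased elimination without offline data?*

**Current work:** We show that it can. One lemma about the design and one count of the online pulls deal with the offline data. What remains is the usual elimination argument.

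**Contributions:**

- We prove the regret bound for OOPE with its original design, sample sizes and elimination rule (Theorem 4.3). The proof uses only four textbook facts, stated in Section 3.
- The leading constant falls from $16\sqrt6\approx39.2$ to $32$, and one of the two conditions on the offline counts is dropped.
- The proof covers singular online designs, for which a trace identity in the original proof is false (Appendix B.1).

Three changes account for the simplification.

(a) *A matrix comparison bounds the confidence width.* The original proof applies a Woodbury identity with a pseudoinverse and then estimates the eigenvalues of a nonsymmetric matrix product. We use only that inversion reverses the order of positive definite matrices. The same first-order condition also bounds the support through Carathéodory's theorem, so no separate Lagrangian analysis is needed.

(b) *One inequality handles both budgets.* Applied to the full arm set, the width bound is also a lower bound on $d_{\rm eff}$. A single count of online pulls then limits both the number of phases and the use of offline data. This replaces an auxiliary inverse function, a second phase count and two spectral lower bounds.

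(c) *Regret is summed over pulls.* After the pulls due to rounding are set aside, the $t$-th pull has gap $\tilde O(\sqrt{d_{\rm eff}/t})$. There is no gap threshold to introduce or optimize.

**Organization of the paper.** Section 2 discusses earlier work and Section 3 fixes the model. Section 4 recalls OOPE and states the results. Appendix A contains the complete proof. Appendix B gives three examples that the proof does not use.

## 2 Related Work

**Phased Elimination.** Elimination in phases appears in Auer and Ortner (2010) for multi-armed bandits. Valko et al. (2014) use it with a spectral notion of effective dimension. Our concentration and elimination steps are the standard ones of Lattimore and Szepesvári (2020), which Vijayan et al. also follow. Summing per-round bounds of order $t^{-1/2}$ is likewise a familiar device.

**Optimal Design with Prior Information.** The first-order condition that we use is the one behind the Kiefer–Wolfowitz theorem. Its extension to a prior information matrix is classical, as are support bounds from Carathéodory's theorem (Pukelsheim, 2006). Camilleri et al. (2021) use the resulting trace formula in kernel bandits, with a multiple of the identity as the prior. Vijayan et al. also start from this condition, and they obtain the second term of $d_{\rm eff}$ as we do.

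**Bandits with Offline Data.** Shivaswamy and Joachims (2012) and Cheung and Lyu (2024) treat multi-armed bandits. For linear bandits, Chandak et al. (2026a) and Zhou et al. (2027) analyze methods based on LinUCB, whose confidence radii carry a factor $\sqrt d$. Chandak et al. (2026b) combine elimination with Gaussian-width designs. Under Gaussian noise, they obtain regret $\tilde O(k\sqrt T)$ on the Euclidean ball when $k$ directions are poorly covered. These guarantees concern other algorithms. The only earlier proof of the OOPE bound that we know is the original one.

## 3 Preliminaries and Problem Formulation

A sample of an arm $a$ in the finite set $\mathcal A\subset\mathbb R^d$ has reward $\langle a,\theta^*\rangle+\eta$. The noise $\eta$ is drawn independently of the past and is $1$-sub-Gaussian, meaning that $\mathbb Ee^{s\eta}\le e^{s^2/2}$ for all real $s$. Fix an optimal arm $a^*$ and write $\Delta_a=\langle a^*-a,\theta^*\rangle$.

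The learner receives $T_{\rm off}\ge0$ offline samples and then pulls arms $a_1,\dots,a_T$. The quantity bounded with high probability is the regret
$$\mathcal R=\sum_{t=1}^T\Delta_{a_t}.$$

**Assumption 3.1.** The arms span $\mathbb R^d$.

**Assumption 3.2.** The offline data contain a fixed number $n(a)=\pi_{\rm off}(a)T_{\rm off}$ of samples of each arm $a$, drawn from the same reward model.

**Assumption 3.3.** Whenever $n(a)>0$,
$$n(a)\ge3\left\lfloor\log_2\sqrt{1+\frac{T+T_{\rm off}}{4d\log(4|\mathcal A|T)}}\right\rfloor .$$

Vijayan et al. require this inequality and also the one with $T_{\rm off}$ in place of $(T+T_{\rm off})/d$.

**Assumption 3.4.** $\Delta_{\max}:=\max_a\Delta_a\le4$.

The original proof uses this normalization tacitly when its Step 3 bounds the gaps in the first phase. The theorem is false without a bound on the gaps (Appendix B.2). Remark 4.4 covers arbitrary $\Delta_{\max}$.

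**Notation:** $\Delta(\mathcal B)$ is the set of probability distributions, or designs, on $\mathcal B\subseteq\mathcal A$. We write $V_\pi=\sum_a\pi(a)aa^\top$ and $\|x\|_X^2=x^\top Xx$. The eigenvalues of $X$ are $\lambda_k(X)$. Set
$$W=\frac1T\sum_an(a)aa^\top=\frac{T_{\rm off}}TV_{\pi_{\rm off}},\qquad \rho=\max_{a\in\mathcal A}\|a\|^2,$$
$$\epsilon_l=2^{-l},\qquad L_l=\log(4l^2|\mathcal A|T),\qquad h_l=4^lL_l .$$

**Background:** We use the following standard facts.

- **(F1)** If $0\prec X\preceq Y$, then $Y^{-1}\preceq X^{-1}$. Hence $\operatorname{Tr}(Y^{-1}Z)\le\operatorname{Tr}(X^{-1}Z)$ for $Z\succeq0$.
- **(F2)** For $X\succ0$ and symmetric $Z$, the derivative of $\log\det(X+sZ)$ at $s=0$ is $\operatorname{Tr}(X^{-1}Z)$.
- **(F3)** (Carathéodory) A convex combination of points in a $k$-dimensional affine space is a convex combination of at most $k+1$ of them.
- **(F4)** If the $\eta_i$ are independent and $1$-sub-Gaussian and $\sum_ic_i^2\le\sigma^2$, then $\mathbb P(|\sum_ic_i\eta_i|\ge\epsilon)\le2e^{-\epsilon^2/(2\sigma^2)}$ for $\epsilon>0$.

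## 4 Offline-Online Phased Elimination (OOPE)

**Effective dimension:** In our notation, the definition of Vijayan et al. reads
$$d_{\rm eff}=\min\left(\sum_{k=1}^d\frac1{1+\lambda_k(W)/\rho},\ \max_{a\in\mathcal A}\|a\|^2_{W^{-1}}\right).\tag{1}$$
The second term is $\infty$ when $W$ is singular.

**Algorithm 1 (OOPE; Vijayan et al., 2026).** Set $\mathcal A_1=\mathcal A$. Run the following phase for $l=1,2,\dots$ until $T$ pulls have been made. If only one live arm is left, pull it in all remaining rounds instead.

1. Choose $\pi_l\in\Delta(\mathcal A_l)$ maximizing $\log\det(V_\pi+W)$. Set $M_l=V_{\pi_l}+W$ and $\gamma_l=\max_{a\in\mathcal A_l}\|a\|^2_{M_l^{-1}}$.
2. Pull each $a\in\mathcal A_l$ exactly $\lceil3d_{\rm eff}h_l\pi_l(a)\rceil$ times. Stop if the horizon cuts this step short. Otherwise, call the phase *complete*.
3. For each $a\in\mathcal A$, read its next $\lceil2\gamma_lh_ln(a)/T\rceil$ unused offline samples, or all that remain if there are fewer.
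4. From the samples $(x_i,y_i)$ of steps 2 and 3, compute $G_l=\sum_ix_ix_i^\top$ and $\hat\theta_l=G_l^{-1}\sum_iy_ix_i$.
5. Set $\mathcal A_{l+1}=\{a\in\mathcal A_l:\max_{b\in\mathcal A_l}\langle b-a,\hat\theta_l\rangle<2\epsilon_l\}$.

The original description uses $\alpha=T_{\rm off}/(T+T_{\rm off})$ and the mixture $\tilde\pi_l=(1-\alpha)\pi_l+\alpha\pi_{\rm off}$. Since $V_{\tilde\pi_l}=(1-\alpha)M_l$, its width $g(\tilde\pi_l)$ equals $\gamma_l/(1-\alpha)$, and $\alpha\pi_{\rm off}(a)g(\tilde\pi_l)=\gamma_ln(a)/T$. The two descriptions therefore give the same designs and sample sizes.

**Conventions:** For a live set $\mathcal B$, determinants and inverses are taken on the span $E$ of $\mathcal B$ and the arms with offline data. As in Step 4 of the original proof, $\pi_l$ is a maximizer with at most $d(d+1)/2$ support points. Lemma 4.1 shows that one exists, and Appendix B.3 shows that this choice matters.

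### 4.1 Properties and correctness of OOPE

The first lemma contains everything we need about the design and about $d_{\rm eff}$.

**Lemma 4.1 (Extended D-optimal design).** *Let $\mathcal B\subseteq\mathcal A$ contain a nonzero arm. Let $\pi$ maximize $\log\det(V_\pi+W)$ over $\Delta(\mathcal B)$, and put $M=V_\pi+W$ and $\gamma=\max_{a\in\mathcal B}\|a\|_{M^{-1}}^2$. Then $\gamma\le d_{\rm eff}$, and some maximizer has at most $d(d+1)/2$ support points. Moreover,*
$$\frac T{d_{\rm eff}}\le\frac{T+T_{\rm off}}d.\tag{2}$$

Appendix A.1 gives the proof. Now define
$$l_{\max}=\left\lfloor\log_2\sqrt{4+\frac T{d_{\rm eff}\log(4|\mathcal A|T)}}\right\rfloor .$$

**Proposition 4.2.** *Under Assumptions 3.1–3.3, every run of OOPE starts at most $l_{\max}$ phases, and every complete phase receives all the offline samples it requests.*

This is proved in Appendix A.2.

### 4.2 Regret bound for OOPE

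**Theorem 4.3 (Regret Bound).** *Under Assumptions 3.1–3.4, with probability at least $1-1/T$,*
$$\mathcal R(\mathrm{OOPE})\le32\sqrt{d_{\rm eff}\,T\log(4l_{\max}^2|\mathcal A|T)}+4d(d+1).$$

The proof is in Appendix A.3. Since $32<16\sqrt6$, this implies Theorem 4.5 of Vijayan et al., with the same $d_{\rm eff}$, $l_{\max}$ and failure probability.

**Remark 4.4 (Arbitrary gaps).** Assumption 3.4 is used only for the pulls of phase 1, and there are at most $12d_{\rm eff}L_1+d(d+1)/2$ of them. If $\Delta_{\max}>4$, the bound holds after adding $\Delta_{\max}-4$ times this number.

## 5 Conclusion and Future Work

Offline data add two short arguments to the usual analysis of phased elimination. The comparison $W\preceq M_l\preceq W+\rho I$ bounds the confidence width, and a count of online pulls shows that the offline samples last. We have not revisited the lower bounds or the Frank–Wolfe variant of Vijayan et al.

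**Future Work.** The concentration step needs a fixed offline design and fresh offline samples in each phase. It would be useful to have an equally short analysis that allows these samples to be reused.

## A Proof of results in Section 4

### A.1 Proof of Lemma 4.1

The uniform design on $\mathcal B$ gives a positive determinant on $E$, so $M\succ0$ on $E$. Moving $\pi$ towards an arm $a\in\mathcal B$ moves $M$ in the direction $aa^\top-V_\pi$. By optimality and (F2), $\|a\|_{M^{-1}}^2\le\operatorname{Tr}(M^{-1}V_\pi)$. The right side is the $\pi$-average of the left side. Hence
$$\gamma=\operatorname{Tr}(M^{-1}V_\pi)=\|a\|^2_{M^{-1}}\qquad\text{for every }a\in\operatorname{supp}\pi.\tag{3}$$

*Width.* Since $0\preceq V_\pi\preceq\rho I$, we have $W\preceq M\preceq W+\rho I$. By (F1), the left inequality bounds $\gamma$ by the second term of (1). The right inequality and (3) give the first term:
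$$\gamma=\dim E-\operatorname{Tr}(M^{-1}W)\le d-\operatorname{Tr}\big((W+\rho I)^{-1}W\big)=\sum_{k=1}^d\frac{\rho}{\rho+\lambda_k(W)}.$$
The last trace is the same on $E$ and on $\mathbb R^d$, because $W$ vanishes on $E^\perp$.

*Support.* By (3), the matrices $aa^\top$ with $a\in\operatorname{supp}\pi$ lie in the hyperplane $\operatorname{Tr}(M^{-1}X)=\gamma$ of the symmetric matrices on $E$. Its dimension is at most $d(d+1)/2-1$. By (F3), a design on at most $d(d+1)/2$ of these arms has the same matrix $V_\pi$, and so is also a maximizer.

*Inequality (2).* Take $\mathcal B=\mathcal A$, so that $E=\mathbb R^d$. The width bound gives
$$d=\operatorname{Tr}(M^{-1}M)=\sum_a\Big(\pi(a)+\frac{n(a)}T\Big)\|a\|^2_{M^{-1}}\le\frac{T+T_{\rm off}}T\,d_{\rm eff}.\qquad\blacksquare$$

### A.2 Proof of Proposition 4.2

Suppose that phases $1,\dots,m$ are complete, where $m\ge0$. Counting their online pulls gives
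$$T\ \ge\ 3d_{\rm eff}\sum_{l\le m}h_l\ \ge\ 4d_{\rm eff}L_1(4^m-1).\tag{4}$$
Thus $4^m\le1+T/(4d_{\rm eff}L_1)$. This says that $m+1\le l_{\max}$, which proves the first claim. By (2) and Assumption 3.3, it also gives $m\le n(a)/3$ whenever $n(a)>0$.

Since $\gamma_l\le d_{\rm eff}$, inequality (4) bounds the total offline request for such an arm by
$$\frac{2n(a)}T\,d_{\rm eff}\sum_{l\le m}h_l+m\le\frac23n(a)+\frac13n(a)=n(a).$$
Nothing is requested when $n(a)=0$. $\blacksquare$

### A.3 Proof of Theorem 4.3

**Step 1: The estimates are accurate.** In a complete phase $l$, Proposition 4.2 and $\gamma_l\le d_{\rm eff}$ give
$$G_l\succeq3d_{\rm eff}h_lV_{\pi_l}+2\gamma_lh_lW\succeq2\gamma_lh_lM_l.$$
By (F1), $\|a\|^2_{G_l^{-1}}\le1/(2h_l)$ for every $a\in\mathcal A_l$.

Condition on everything the algorithm has seen and chosen up to step 1 of phase $l$. This determines $\mathcal A_l$, whether the phase is complete, and which samples it takes. None of their rewards has been read, so their noises $\eta_i$ are still independent and $1$-sub-Gaussian. For $a\in\mathcal A_l$,
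$$\langle a,\hat\theta_l-\theta^*\rangle=\sum_i(a^\top G_l^{-1}x_i)\,\eta_i,\qquad\sum_i(a^\top G_l^{-1}x_i)^2=\|a\|^2_{G_l^{-1}}.$$
By (F4), the absolute error is at least $\epsilon_l$ with probability at most $2e^{-L_l}=1/(2l^2|\mathcal A|T)$. Since $\sum_l1/(2l^2)<1$, a union bound shows that, with probability at least $1-1/T$,
$$|\langle a,\hat\theta_l-\theta^*\rangle|<\epsilon_l\quad\text{for every complete phase }l\text{ and every }a\in\mathcal A_l.\tag{5}$$
Assume (5) from now on.

**Step 2: Live arms have small gaps.** Suppose that phase $l$ is complete and $a^*\in\mathcal A_l$. By (5), $\langle b-a^*,\hat\theta_l\rangle<2\epsilon_l$ for all $b\in\mathcal A_l$, so $a^*$ survives. Every survivor $a$ has $\langle a^*-a,\hat\theta_l\rangle<2\epsilon_l$, so (5) gives $\Delta_a<4\epsilon_l=8\epsilon_{l+1}$.

By induction, starting from Assumption 3.4, every pull in phase $l$ has gap at most $8\epsilon_l$. This includes an incomplete last phase. If only one live arm is left, it is $a^*$ and costs nothing.

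**Step 3: Summing over pulls.** In each phase, set aside the first pull of each arm. By the support bound, these pulls cost at most
$$\frac{d(d+1)}2\sum_{l\ge1}8\epsilon_l=4d(d+1).$$

Number the other pulls of the phases $t=1,2,\dots$ in time order. Phase $j$ contains at most $3d_{\rm eff}h_j$ of them, because $\lceil x\rceil-1\le x$. If pull $t$ falls in phase $l$, then $l\le l_{\max}$ and
$$t\le3d_{\rm eff}\sum_{j\le l}h_j\le\frac{4d_{\rm eff}L_{l_{\max}}}{\epsilon_l^2}.$$
Its gap is therefore at most $8\epsilon_l\le16\sqrt{d_{\rm eff}L_{l_{\max}}/t}$. Since $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, these pulls cost at most $32\sqrt{d_{\rm eff}TL_{l_{\max}}}$. Adding the two costs proves the theorem. $\blacksquare$

## B Examples

### B.1 Example where the original trace identity fails

Appendix A.4 of Vijayan et al. bounds the width through an identity that reads, in our notation,
$$\gamma=\operatorname{Tr}\big((I+WV_\pi^\dagger)^{-1}\big),$$
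where $\dagger$ denotes the pseudoinverse.

Take $\mathcal A=\{e_1,e_2\}\subset\mathbb R^2$ and $T_{\rm off}=T$, with all offline samples on $e_2$. A design with $\pi(e_1)=p$ has $\det(V_\pi+W)=p(2-p)$, which is largest at $p=1$. Then $M=I$ and $\gamma=1$. However, $WV_\pi^\dagger=0$, so the trace equals $2$, which even exceeds $d_{\rm eff}=3/2$. The intended conclusion $\gamma\le d_{\rm eff}$ still holds, by Lemma 4.1.

### B.2 Example where the gaps must be bounded

Take $\mathcal A=\{-1,1\}$, $T_{\rm off}=0$, $T\ge3$ and $\theta^*=\pm K$. For one of the two signs, the first pull has gap $2K$ with probability at least $1/2$. So no regret bound independent of $K$ can hold with probability $1-1/T$.

### B.3 Example where the design must be sparse

Let $\mathcal A$ be the vertices of a regular $T$-gon on the unit circle, let $\theta^*$ be one of them, and let $T_{\rm off}=0$. Every design has $\operatorname{Tr}V_\pi=1$, so the uniform design, with $V_\pi=I/2$, is a maximizer. With this choice, phase 1 pulls each arm $\lceil24\log(4T^2)/T\rceil$ times, which equals one for large $T$. The regret is then exactly $T$, whereas the bound is $O(\sqrt{T\log T})$.
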